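# Causal Discovery of Confounded Feedback Networks with Positively Skewed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the sign of skewness, which the FASK algorithm uses to orient one edge at a time, reveals about a whole linear feedback network with unmeasured confounders. We assume independent inputs, symmetric measurement noise, and confounders with nonnegative coefficients. At most $h$ confounders act directly on any region, and the inputs have positive cumulants of order $2h+3$. Edges between measured regions may have either sign. We show that the structural equations are then the extreme rays of a cone defined by one linear matrix inequality in the observed cumulants. Within this class, the network is identified if and only if it has no cycle made entirely of inhibitory edges. Moments of lower order do not always suffice.

If the absolute incoming coefficients of each region sum to less than one, each equation is the unique solution of a semidefinite program. Positive third cumulants suffice for this, with any number of confounders, when the confounding is sufficiently spread over regions. Under further uniform bounds on coefficients and moments, and for fixed $h$, a polynomial-time procedure estimates all connections among $p$ regions from $n$ i.i.d. samples with maximum error $O(\sqrt{\log p/n})$, the minimax rate. The measured network need not be acyclic, faithful or sparse.

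## 1 Introduction and Background

Brain regions influence one another through feedback, and they receive input from regions that an fMRI analysis leaves out. Sanchez-Romero et al. (2018) proposed two procedures for recovering feedback networks from BOLD signals. FASK orients adjacencies by a pairwise rule whose justification assumes positively skewed noise terms. Two-Step fits a multivariate model that allows confounders, but it ignores the sign of skewness and requires a nonconvex optimization. That study closes by calling for a procedure that scales to many regions and tolerates both cycles and confounders.

We ask what happens when the sign assumption of FASK is imposed on the model of Two-Step. Is positive skewness only a convenience for pairwise rules, or does it identify structure that non-Gaussianity cannot?

Non-Gaussianity alone leaves two ambiguities. First, any directed cycle can be reversed without changing the distribution (Lacerda et al., 2008). Second, a confounder can exchange roles with a noise term (Hoyer et al., 2008; Salehkaleybar et al., 2020). A cause and an effect that share $h$ confounders generically admit $h+1$ values of the causal coefficient (Schkoda et al., 2024). Dai et al. (2026) characterize distributional equivalence when cycles and latent variables occur together, and learn the equivalence class through overcomplete independent component analysis (ICA). Boushehrian et al. (2026) give sufficient conditions for generic identification of the coefficients when the cyclic graph and its latent variables are known.

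Other estimation results give up either cycles, confounders or purely observational data. Wang & Drton (2020) treat high-dimensional acyclic models without confounding. Schkoda et al. (2024) treat acyclic models with confounding. Drton et al. (2025) treat disjoint cycles, and Oh et al. (2026) recover the graph of strongly connected components, both with independent noise terms. Hütter & Rigollet (2019) obtain estimation rates for cyclic models from interventions. We know of no earlier polynomial-time procedure that recovers a cyclic network with non-Gaussian confounders from a number of observational samples logarithmic in the number of regions.

Sign information has been used for pairwise orientation (Hyvärinen & Smith, 2013), nonnegative ICA (Plumbley, 2003), causal ordering with heavy tails (Gnecco et al., 2021), and partial identification of economic shocks (Andrade et al., 2023). The two-variable example of Schkoda et al. (2024) already shows that exchanging a confounder with a noise term changes the sign of a coefficient. Our geometry resembles the simplicial cones of Donoho & Stodden (2003), and our matrices are cumulant analogues of localizing matrices (Lasserre, 2011). Cumulant slices are used in eigenvector methods for simultaneous equations (Jiang, 2025), and Podosinnikova et al. (2019) use a different semidefinite program for overcomplete ICA.

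In this paper we show that, for excitatory confounders and positive cumulants of a suitable order, the sign removes the second ambiguity from the connectivity matrix. It confines the first ambiguity to wholly inhibitory cycles. With bounds on the coefficients, it also makes the search convex and yields an estimator with the optimal high-dimensional rate. Proofs are in Supplementary Materials A to C.

## 2 Methods: Data Generating Model

We use the Two-Step model with measurement noise,

$$X=BX+MC+E,\qquad Y=X+N. \tag{1}$$

Here $X$ holds the signals of $p\ge2$ regions, $C$ is a finite vector of unmeasured confounders, and $E$ holds the noise terms. Only $Y$ is observed. The entry $B_{ij}$ is the coefficient of the edge $X_j\to X_i$, which is *excitatory* if $B_{ij}>0$ and *inhibitory* if $B_{ij}<0$. Confounder $l$ is a parent of region $k$ if $M_{kl}\ne0$.

Fix an integer $m\ge1$, and put $h=m-1$ and $r=2m+1=2h+3$. We use the following assumptions:

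1. $B$ has zero diagonal and $I-B$ is invertible.
2. The entries of $E$, the entries of $C$ and the vector $N$ are mutually independent, with finite moments of order $r$. The vector $N$ is symmetric about its mean.
3. The $r$th cumulant $\kappa_k$ of each $E_k$ is positive. The $r$th cumulant $\lambda_l$ of each $C_l$ is nonnegative.
4. The entries of $M$ are nonnegative, and each confounder has at least two children.
5. Each region has at most $h$ confounders as parents.
6. For some $\rho\in(0,1)$, $\sum_j|B_{kj}|\le\rho$ for every $k$.
7. The confounders are scaled so that each column of $M$ has largest entry 1, and for some $D\ge1$:
   - the second largest entry of each column of $M$ is at least $1/D$;
   - the absolute column sums of $B$ and of $M$ are at most $D$;
   - $1/D\le\kappa_k\le D$, $\lambda_l\le D$ and $\mathbb E\,Y_k^{2r}\le D$ for all $k$ and $l$.

Assumption 7 is used only for finite samples. Assumption 5 is local, so the total number of confounders may exceed $p$. A confounder with one child can be absorbed into $E$. The entries of $N$ may be dependent, so $N$ also absorbs any number of symmetric confounders with coefficients of either sign.

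For $m=1$, assumption 3 is positive skewness. It holds for every $m$ when the inputs are Poisson event trains filtered by a bounded, integrable, nonnegative kernel $\varphi\neq0$, because the $r$th cumulant is then the event rate times $\int\varphi^r$.

We write $W=I-B$, $G=W^{-1}$ and $A=GM$. The vector $W_k$ is the $k$th *row* of $W$ and encodes the equation of region $k$. The vectors $G_k$ and $A_l$ are *columns*, and $e_k$ is the $k$th coordinate vector.

## 3 Methods: Convex Search Procedures

### 3.1 The Cumulant Matrix

**Definition 1.** For $w\in\mathbb R^p$, let $K(w)$ be the symmetric matrix indexed by $\mathbf a,\mathbf b\in\{1,\dots,p\}^m$ with entries

$$K(w)_{\mathbf a\mathbf b}=\operatorname{cum}(w\cdot Y,\,Y_{a_1},\dots,Y_{a_m},\,Y_{b_1},\dots,Y_{b_m}).$$

For $q\in\mathbb R^{p^m}$ put $K(w,q)=q^\top K(w)q$.

We identify $q$ with the polynomial $q(y)=\sum_{\mathbf a}q_{\mathbf a}y_{a_1}\cdots y_{a_m}$. A product of $m$ linear forms is represented by the tensor product of their coefficient vectors.

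For $m=1$ and centered data, $K(w)=\mathbb E[(w\cdot Y)YY^\top]$. The condition that $K(w)$ be positive semidefinite, written $K(w)\succeq0$, then says that $w\cdot Y$ has nonnegative covariance with the square of every linear combination of the signals. Nonnegative skewness asks this only of its own square.

### 3.2 Cone Regression

Cone Regression subtracts from $Y_i$ as much of the other signals as it can while the residual keeps this property. Given weights $u\in\mathbb R^p$, it solves

$$\text{maximize}\quad u\cdot b\qquad\text{subject to}\quad b_i=0,\quad K(e_i-b)\succeq0. \tag{2}$$

Unless stated otherwise, all weights equal 1. Since $K$ is linear in $w$, this is a semidefinite program. It requires no adjacency search and no estimate of the confounders.

As an example, take the control 2-cycle $X_1=-aX_2+E_1$, $X_2=aX_1+E_2$, with $0<a<1$. With equal noise variances the two regions are uncorrelated, so a correlation test misses the adjacency. However,

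$$X_1-bX_2=\frac{(1-ab)E_1-(a+b)E_2}{1+a^2}.$$

By Theorem 1 below, the constraint in (2) says that both noise terms enter with nonnegative coefficients. The largest feasible $b$ is the true value $-a$.

### 3.3 Robust Cone Regression

With estimated cumulants, the constraint in (2) must be relaxed. Small violations at many regions can then accumulate in the objective. Robust Cone Regression therefore replaces the objective with a family of test polynomials, each involving at most $2m$ regions. A first step finds how small each test can be made. A second step finds one residual that comes close to all these minima at once. Both steps consist of semidefinite programs. Pseudo-code is given as Algorithm 1 in Supplementary Material B.

## 4 Results

### 4.1 Identification Results

**Theorem 1.** *Assume 1–5.*

*(a) $K(w)\succeq0$ if and only if $w$ is a nonnegative combination of $W_1,\dots,W_p$.*

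*(b) Consider all models satisfying 1–5, with the same $m$, that have the same $r$th cumulants of $Y$. Their connectivity matrices correspond one to one to the sets of vertex-disjoint directed cycles of $B$ in which every edge is inhibitory, the empty set giving $B$. Each of these matrices also occurs in such a model with exactly the same distribution of $Y$.*

*In particular, $B$ is identified within this class if and only if it has no wholly inhibitory cycle.*

There is no exceptional set of parameters. Cycles may overlap, paths may cancel, and adjacent regions may share confounders.

The next theorem gives conditions under which (2) returns the true equation. One of them replaces assumption 5 with a condition on the column space of $M$.

**Definition 2.** Assume 1–4 and 6, and fix a region $i$. For $k\ne i$ put

$$\gamma_k=1-\sum_{j\ne i}(B_{kj}+B_{ki}B_{ij}),\qquad \omega_k=\gamma_k/\kappa_k.$$

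Lemma 3 shows that $1-\rho\le\gamma_k\le1+\rho$. The confounding is *spread* for region $i$ if every $x$ in the column space of $M$ that is not a multiple of $e_i$ satisfies

$$\omega_kx_k^2<\tfrac12\sum_{j\ne i}\omega_jx_j^2\qquad\text{for all }k\ne i. \tag{3}$$

**Theorem 2.** *Assume 1–4. The $i$th row of $B$ is the unique solution of (2) in each of the following cases.*

*(a) Assumptions 5 and 6 hold.*

*(b) Assumption 5 holds, all edges are excitatory, and the weights are $u_j=\operatorname{tr}K(e_j)$.*

*(c) $m=1$, assumption 6 holds, and the confounding is spread for region $i$.*

Part (c) uses only third moments. It limits neither the strength of the confounders nor the number acting on a region. Condition (3) is a weighted form of the coherence condition that Saunderson et al. (2012) used for minimum trace factor analysis.

For a simpler sufficient condition, put

$$\theta=\frac{(1+\rho)\max_k\kappa_k}{(1-\rho)\min_k\kappa_k}.$$

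Suppose that $x_k^2\le\mu\|x\|_2^2$ for all $k$ and all $x$ in the column space of $M$, with $\mu<1/(\theta+2)$. The weights $\omega_k$ differ by a factor of at most $\theta$, and $\theta\mu<1-2\mu$, so (3) holds for every $i$. For example, divide the regions into groups of size greater than $\theta+2$ and let each column of $M$ be constant on each group. The rank of $M$ can then be proportional to $p$.

### 4.2 Finite Sample Results

**Theorem 3.** *Assume 1–7. There is a constant $c$, depending only on $m$, $\rho$ and $D$, with the following properties.*

*(a) If every estimated $r$th cumulant is within $\varepsilon\in(0,1]$ of its true value, then Algorithm 1 with tolerance $\varepsilon$ returns $\hat B$ with $\max_{i,j}|\hat B_{ij}-B_{ij}|\le c\,\varepsilon$.*

*(b) Given $n\ge c\log p$ i.i.d. samples of $Y$, run Algorithm 1 with median-of-means estimates and a tolerance chosen from $m,D,n,p$. With probability at least $1-1/p$,*

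$$\max_{i,j}|\hat B_{ij}-B_{ij}|\le c\sqrt{\frac{\log p}{n}}.$$

*For fixed $m$, $\rho$ and $D$, the running time is polynomial in $n$ and $p$.*

If every nonzero coefficient has magnitude at least $\beta$, thresholding $\hat B$ at $\beta/2$ therefore recovers the signed graph, including its 2-cycles, from $O(\beta^{-2}\log p)$ samples. The constant does not depend on the degrees of the graph, the lengths of its cycles or the total number of confounders.

### 4.3 Limits on Moment Order, Spread and Sample Size

**Theorem 4.**

*(a) For every $h\ge0$ there are two models with two regions, satisfying 1–6, whose moments agree through order $2h+2$. The only edge between the regions is $X_2\to X_1$ in one model and $X_1\to X_2$ in the other.*

*(b) Let $m=1$, $p=3$, $B=0$, $M=(1,1,1)^\top$ and $\kappa_k=\lambda_1=1$, so that the two sides of (3) are equal. Arbitrarily close to this model there are models satisfying 1–4 and 6 that have $B\ne0$ and the same third cumulants.*

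*(c) Let $p\ge17$ and $n\ge(\log p)/(4\rho^2)$, and let $D$ be sufficiently large in terms of $m$. For every estimator there is a model satisfying 1–7 in which, with probability at least $1/2$,*

$$\max_{i,j}|\hat B_{ij}-B_{ij}|\ge\frac14\sqrt{\frac{\log(p-1)}{n}}.$$

Thus the order $2h+3$ cannot be lowered over the whole class, although lower orders can suffice for particular or generic models. The constant $1/2$ in (3) cannot be raised for any procedure that reads only third cumulants. The rate in Theorem 3 is optimal in $n$ and $p$.

## 5 Discussion

Under assumptions 1–5, sign information identifies networks that non-Gaussianity alone does not. Theorem 1 also separates two kinds of inhibitory feedback. A control 2-cycle, with one excitatory and one inhibitory edge, was difficult for the methods tested by Sanchez-Romero et al. (2018), but it creates no ambiguity in our class. Mutual inhibition does create one, and a bound such as assumption 6 resolves it.

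The results are theoretical, and we have run no simulations or empirical analyses. Model (1) approximates BOLD data and omits regional differences in hemodynamics. Skewed measurement noise and skewed confounders with coefficients of mixed sign are not covered. Assumption 3 concerns unobserved inputs, and temporal filtering can change the signs of their cumulants. Assumption 6 is stronger than stability, and it can fail for the coefficient ranges used in the simple networks of that study. Theorem 2(b) dispenses with it only for excitatory networks and exact cumulants.

Algorithm 1 establishes a rate and is not yet a practical voxel-level method. Its running time has degree proportional to $h+1$, and its constant grows at least exponentially in $h$. The third-moment program, with one $p\times p$ constraint per region, is the natural candidate for experiments. Whether a logarithmic sample size and polynomial time can be achieved together under the conditions of Theorem 2(c) remains open.

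## Supplementary Material A

### A1 The Cone of Structural Equations

For $w\in\mathbb R^p$ we always write $v_k=w\cdot G_k$. Since $W_k\cdot G_j$ equals 1 for $j=k$ and 0 otherwise, we have $w=\sum_kv_kW_k$ and $W_k\cdot A_l=M_{kl}$.

**Lemma 1.** *Assume 1–4. Then*

$$K(w,q)=\sum_k\kappa_kv_k\,q(G_k)^2+\sum_l\lambda_l\,(w\cdot A_l)\,q(A_l)^2. \tag{4}$$

*Moreover $K(w,q)=\sum_kv_kK(W_k,q)$, where*

$$K(W_k,q)=\kappa_k\,q(G_k)^2+\sum_l\lambda_lM_{kl}\,q(A_l)^2\ge0. \tag{5}$$

**Proof.** We have $Y=\sum_kG_kE_k+\sum_lA_lC_l+N$. Cumulants are multilinear and add over independent summands. The $r$th cumulants of $N$ vanish, because $N$ is symmetric about its mean and $r\ge3$ is odd. This gives (4). The rest follows by linearity and by setting $w=W_k$. □

**Lemma 2.** *Assume 1–5. For each $k$ there is a product $q_k$ of $m$ linear forms such that $K(w,q_k)=\kappa_kv_k$ for every $w$. If 6 and 7 also hold, then $\|q_k\|_1\le(4D)^m$.*

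**Proof.** Let $H$ be the set of confounders that are parents of $k$, so $|H|\le m-1$. For $l\in H$, choose $j(l)\ne k$ to maximize $M_{j(l)l}$. This maximum is positive by assumption 4. Put

$$q_k(y)=(W_k\cdot y)^{m-|H|}\prod_{l\in H}\Big(W_k\cdot y-\frac{M_{kl}}{M_{j(l)l}}\,W_{j(l)}\cdot y\Big).$$

The factor $W_k\cdot y$ occurs at least once. It vanishes at $G_j$ for $j\ne k$ and at $A_l$ for $l\notin H$. For $l\in H$, the factor indexed by $l$ vanishes at $A_l$. Every factor equals 1 at $G_k$. Hence only the term $\kappa_kv_k$ survives in (4).

Under 6 and 7, each factor has $\ell_1$ norm at most $2+2D\le4D$. □

The identity in Lemma 2 also holds with $m=2$, and without assumption 5, whenever $e_k$ is outside the span of the columns of $M$ indexed by $H$. Choose $z$ orthogonal to those columns with $z_k=1$, and take $q_k(y)=(W_k\cdot y)(z\cdot Wy)$. If this condition holds for all $k$, positive fifth cumulants suffice for Theorems 1(a), 2(a) and 2(b).

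**Proof of Theorem 1.** (a) If all $v_k\ge0$, then $K(w)\succeq0$ by Lemma 1. If $K(w)\succeq0$, then all $v_k\ge0$ by Lemma 2.

(b) A second model with the same $r$th cumulants has the same cone. The rows of $W$ are linearly independent, so they generate its extreme rays, and so do the rows of $W'$. Hence $W'_i=t_iW_{\pi(i)}$ for a permutation $\pi$ and numbers $t_i>0$.

Since $W'_{ii}=1$, we have $W_{\pi(i)i}=1/t_i>0$. For $\pi(i)\ne i$, this says that $X_i\to X_{\pi(i)}$ is an inhibitory edge. The nontrivial cycles of $\pi$ are therefore vertex-disjoint, wholly inhibitory cycles, and they determine $W'$.

Conversely, such a set of cycles defines a permutation $\pi$ with $W_{\pi(i)i}>0$ for all $i$. In the system $WX=MC+E$, divide equation $\pi(i)$ by $W_{\pi(i)i}$ and assign it to region $i$. This permutes the rows of $M$ and the entries of $E$ and multiplies them by positive numbers. Assumptions 1–5 are preserved and $Y$ is unchanged. Distinct permutations give distinct matrices, because no two rows of $W$ are proportional. □

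### A2 Correctness of Cone Regression

Fix a region $i$, and put $f_k=W_k+B_{ki}W_i$ for $k\ne i$.

**Lemma 3.** *Assume 1. If $w_i=1$, then*

$$w-W_i=\sum_{k\ne i}v_kf_k. \tag{6}$$

*The entries of $f_k$ sum to $\gamma_k$. If 6 holds, then $|\gamma_k-1|\le\rho$.*

**Proof.** The $i$th entry of $w=\sum_kv_kW_k$ gives $v_i=1+\sum_{k\ne i}B_{ki}v_k$, and substitution gives (6).

The vector $f_k-e_k$ has entry 0 at $i$ and entry $-(B_{kj}+B_{ki}B_{ij})$ at each $j\ne i$. This gives the sum $\gamma_k$. Under 6,

$$|\gamma_k-1|\le\|f_k-e_k\|_1\le(\rho-|B_{ki}|)+\rho|B_{ki}|\le\rho.\qquad\square$$

**Proof of Theorem 2.** With $w=e_i-b$, program (2) minimizes $u\cdot w$ subject to $w_i=1$ and $K(w)\succeq0$. The vector $W_i$ is feasible by (5). Let $w$ be feasible with $u\cdot w\le u\cdot W_i$. By (6),

$$\sum_{k\ne i}(u\cdot f_k)\,v_k\le0. \tag{7}$$

In cases (a) and (c), $u\cdot f_k=\gamma_k>0$. In case (b), (5) gives

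$$u\cdot f_k=\operatorname{tr}K(W_k)+B_{ki}\operatorname{tr}K(W_i)>0.$$

It therefore suffices to show that $v_k\ge0$ for all $k\ne i$. Then (7) forces these numbers to vanish, and $w=W_i$ by (6). In cases (a) and (b), nonnegativity follows from Theorem 1(a).

For case (c), let $U\subseteq\mathbb R^{p-1}$ consist of the vectors $(\sqrt{\omega_j}\,x_j)_{j\ne i}$ with $x$ in the column space of $M$. Let $P$ be the orthogonal projector onto $U^\perp$. The number $1-P_{kk}$ is the largest squared $k$th entry of a unit vector in $U$, or zero if $U=\{0\}$. Hence (3) gives $P_{kk}>1/2$.

For $k\ne i$, take $q=\sum_{j\ne i}\sqrt{\omega_j}\,P_{jk}W_j$. Then $q\cdot A_l=0$ for every $l$, $q\cdot G_i=0$, and $q\cdot G_j=\sqrt{\omega_j}\,P_{jk}$ for $j\ne i$. Writing $d_j=\gamma_jv_j$, equation (4) gives

$$0\le K(w,q)=\sum_{j\ne i}d_jP_{jk}^2. \tag{8}$$

Suppose that $S=\{k\ne i:d_k<0\}$ is nonempty, and put $s_j=\sum_{k\in S}P_{jk}^2$. For $j\in S$ we have $s_j\ge P_{jj}^2>1/4$. For $j\notin S$, the identity $P^2=P$ gives $s_j\le P_{jj}-P_{jj}^2\le1/4$. Summing (8) over $k\in S$ and using (7),

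$$0\le\sum_{j\ne i}d_js_j<\frac14\sum_{j\ne i}d_j\le0.$$

This is a contradiction, so $S$ is empty. □

## Supplementary Material B

### B1 The Robust Cone Regression Algorithm

Let $\hat K(w)$ and $\hat K(w,q)$ be defined as in Definition 1 from a symmetric array of estimated cumulants. Given $\varepsilon\in(0,1]$, put $L=\lceil1/\varepsilon\rceil$. Let $\mathcal Q$ be the set of products of $m$ linear forms of the type $ay_j+a'y_k$, with $j\ne k$ and $a,a'\in\{0,\pm1/L,\dots,\pm1\}$. The indices and coefficients may differ between factors.

Let $F_i$ be the set of vectors $w$ such that:

- $w_i=1$ and $\|w-e_i\|_1\le1$;
- $\hat K(w)$ is within $3\varepsilon$, entry by entry, of some matrix $Z\succeq0$.

This set is convex and compact.

> **Algorithm 1** Robust Cone Regression
>
> Input: estimated $r$th cumulants and a tolerance $\varepsilon$.
>
> For each region $i$:
>
> 1. For each $q\in\mathcal Q$, set $t(q)=\max\{\varepsilon,\ \min_{w\in F_i}\hat K(w,q)\}$.
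> 2. Choose $\hat w\in F_i$ to minimize $\max_{q\in\mathcal Q}\hat K(w,q)/t(q)$.
> 3. Set row $i$ of $\hat B$ to $e_i-\hat w$.
>
> Return $\hat B$. (If some $F_i$ is empty, return 0.)

### B2 Error Bounds

In this section we assume 1–7 and that all cumulant errors are at most $\varepsilon$. Put $\Gamma=1/(1-\rho)$. The constants $c_1,c_2,\dots$ depend only on $m$, $\rho$ and $D$. For $w\in F_i$ we have $\|w\|_1\le2$, so the entries of $\hat K(w)-K(w)$ are at most $2\varepsilon$ in magnitude. Hence

$$|\hat K(w,q)-K(w,q)|\le2\cdot4^m\varepsilon\qquad(w\in F_i,\ q\in\mathcal Q). \tag{9}$$

Taking $Z=K(W_i)$ shows that $W_i\in F_i$.

**Lemma 4.** *The absolute row sums of $G$ are at most $\Gamma$, and those of $A$ are at most $h\Gamma$. All entries of $G$ and $A$ have magnitude at most $\Gamma$. Moreover $G_{kk}\ge1/2$, and $|G_{jk}|\le\rho G_{kk}$ for $j\ne k$.*

**Proof.** The bounds on entries and row sums follow from $G=\sum_{s\ge0}B^s$, because each row of $M$ has at most $h$ nonzero entries, all at most 1.

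From $G=I+BG$ we get $|G_{jk}|\le\rho\|G_k\|_\infty$ for $j\ne k$. Since $G_k\ne0$, it follows that $\|G_k\|_\infty=|G_{kk}|$. The same identity gives $|G_{kk}-1|\le\rho|G_{kk}|$, so $G_{kk}\ge1/(1+\rho)\ge1/2$. □

**Lemma 5.** *Every $w\in F_i$ satisfies $v_i\ge1/(2\Gamma)$. For all $k$ and all $q\in\mathcal Q$, it also satisfies*

$$v_k\ge-c_1\varepsilon,\qquad v_k\,K(W_k,q)\le\hat K(w,q)+c_2\varepsilon. \tag{10}$$

**Proof.** By Lemma 4,

$$v_i=G_{ii}+\sum_{j\ne i}w_jG_{ji}\ge(1-\rho)G_{ii}\ge1/(2\Gamma).$$

The matrix $K(w)$ is entrywise within $5\varepsilon$ of a positive semidefinite matrix. Lemma 2 therefore gives $\kappa_kv_k=K(w,q_k)\ge-5(4D)^{2m}\varepsilon$. This proves the first inequality in (10).

Now let $q\in\mathcal Q$, and let $\ell$ be one of its factors. At any column $x$ of $G$ or $A$, every factor has magnitude at most $2\Gamma$, so $q(x)^2\le(2\Gamma)^{2m-1}|\ell(x)|$. By Lemma 4,

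$$\sum_k|\ell(G_k)|\le2\Gamma,\qquad\sum_l|\ell(A_l)|\le2h\Gamma.$$

Using (5), together with $\kappa_k\le D$ and $\lambda_l\sum_kM_{kl}\le D^2$, we obtain

$$\sum_kK(W_k,q)\le mD^2(2\Gamma)^{2m}.$$

This bound does not depend on $p$. Since each term is nonnegative,

$$v_kK(W_k,q)=K(w,q)-\sum_{j\ne k}v_jK(W_j,q)\le K(w,q)+c_1mD^2(2\Gamma)^{2m}\varepsilon.$$

Applying (9) completes the proof. □

**Lemma 6.** *Suppose $\varepsilon\le1/(16D\Gamma^2)$. For each $j\ne i$ there is $q\in\mathcal Q$ with*

$$K(W_i,q)\le mD(2\Gamma)^{2m}\varepsilon^2,\qquad K(W_j,q)\ge D^{-1}(8D\Gamma)^{-2m}.$$

**Proof.** Let $\mathcal X$ consist of $G_i$ and the columns $A_l$ with $M_{il}>0$. It has at most $m$ elements. For $x\in\mathcal X$, the vector $Wx$ is $e_i$ or a column of $M$. In either case it has an entry of at least $1/D$ in a position other than $j$.

Put $x'=x-(x_j/G_{jj})G_j$. Then $x'_j=0$, and $Wx'$ agrees with $Wx$ outside position $j$. The absolute row sums of $W$ are at most 2, so $|x'_k|\ge1/(2D)$ for some $k\ne j$. The form

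$$\ell_x(y)=(x_ky_j-x_jy_k)/\Gamma$$

has coefficients in $[-1,1]$ and vanishes at $x$. It also satisfies

$$|\ell_x(G_j)|=G_{jj}|x'_k|/\Gamma\ge1/(4D\Gamma).$$

Round its coefficients to the grid. This changes its values at $x$ and $G_j$ by at most $2\Gamma\varepsilon$. The rounded form thus has magnitude at most $2\Gamma\varepsilon$ at $x$ and at least $1/(8D\Gamma)$ at $G_j$.

Let $q$ be the product of the rounded forms over $x\in\mathcal X$, with extra factors $y_j$ to reach degree $m$. Then $|q(x)|\le(2\Gamma)^m\varepsilon$ for every $x\in\mathcal X$, and $|q(G_j)|\ge(8D\Gamma)^{-m}$. Both claims now follow from (5). □

**Proof of Theorem 3.** (a) The entries of $B$ and $\hat B$ lie in $[-1,1]$. By enlarging $c$, we may therefore assume $\varepsilon\le1/(16D\Gamma^2)$.

Fix $i$. Apply Lemma 5 with $k=i$ to the minimizer in step 1. This gives $K(W_i,q)\le2\Gamma\,(t(q)+c_2\varepsilon)$. By (9) and $t(q)\ge\varepsilon$, we have $\hat K(W_i,q)\le c_3t(q)$ for all $q\in\mathcal Q$. Since $W_i$ is a candidate in step 2,

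$$\hat K(\hat w,q)\le c_3\,t(q)\qquad\text{for all }q\in\mathcal Q. \tag{11}$$

Fix $j\ne i$ and take $q$ from Lemma 6. Since $W_i\in F_i$, that lemma and (9) give $t(q)\le c_4\varepsilon$. Write $\hat v_j=\hat w\cdot G_j$. By (10) and (11),

$$\hat v_j\,K(W_j,q)\le(c_3c_4+c_2)\varepsilon.$$

The lower bound in Lemma 6 and the inequality $\hat v_j\ge-c_1\varepsilon$ now give $|\hat v_j|\le c_5\varepsilon$ for all $j\ne i$. By (6) and the bound on the column sums of $B$, every entry $s$ satisfies

$$|\hat w_s-W_{is}|\le c_5\varepsilon\sum_{k\ne i}\big(|W_{ks}|+|B_{ki}||W_{is}|\big)\le c_5(1+2D)\varepsilon.$$

(b) We use the standard median-of-means construction (see Lugosi & Mendelson, 2019). There are at most $(p+1)^r$ monomials in $Y$ of degree at most $r$. By Hölder's inequality, each has second moment at most $D$.

Split the sample into $J=\lceil8\log(p(p+1)^r)\rceil$ blocks of size $\lfloor n/J\rfloor$, and estimate each moment by the median of its block means. By Chebyshev's inequality, a block mean errs by more than $\sqrt{8DJ/n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. All moments therefore have this accuracy with probability at least $1-1/p$.

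Each cumulant is a fixed polynomial in these bounded moments. Its plug-in estimate thus has error at most $\varepsilon=c_6\sqrt{\log p/n}$, where $c_6$ depends only on $m$ and $D$. For $n\ge c\log p$ we have $J\le n$ and $\varepsilon\le1$, so part (a) applies.

It remains to bound the running time. We have $|\mathcal Q|\le(p(2L+1))^{2m}$, so the algorithm solves polynomially many semidefinite programs of polynomial size. Their common feasible set of pairs $(w,Z)$ is bounded. Within $\{w_i=1\}$, it contains a ball about $(W_i,\ K(W_i)+\tfrac{\varepsilon}{2}I)$ whose radius is at least an inverse polynomial in $p$ and $1/\varepsilon$. The ellipsoid method therefore finds feasible points within $\varepsilon$ of each optimal value in polynomial time. Using these points in the proof of (a) changes only $c_3$ and $c_4$. □

## Supplementary Material C

### C1 Moment Order

**Proof of Theorem 4(a).** We use the familiar device of matching moments by finite differences. Let $R_0,\dots,R_r$ be independent Poisson variables with means $\binom rk$. Take $N=0$ and put

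$$X=\sum_{k\text{ even}}(r-k,\ k)\,R_k,\qquad X'=\sum_{k\text{ odd}}(r-k,\ k)\,R_k.$$

Consider the joint cumulant with $s$ copies of the first coordinate and $t$ copies of the second. Its values for $X$ and $X'$ differ by

$$\sum_{k=0}^r(-1)^k\binom rk(r-k)^sk^t.$$

This is an $r$th finite difference of a polynomial of degree $s+t$, so it vanishes when $s+t<r$. Hence all moments agree through order $r-1=2h+2$.

With sums over $k=2,4,\dots,2h$, the vector $X$ satisfies

$$X_2=(r-1)R_{r-1}+\sum_k kR_k,\qquad X_1=\frac{X_2}{r-1}+rR_0+\sum_k\Big(r-k-\frac{k}{r-1}\Big)R_k.$$

This model has $h$ confounders, all with positive coefficients, and the single edge $X_2\to X_1$ with coefficient at most $1/2$. It satisfies 1–6 with $\rho=1/2$. The substitution $k\mapsto r-k$ shows that $X'$ is the same model with the regions exchanged. □

### C2 The Spread Condition

**Proof of Theorem 4(b).** The third cumulants are encoded by the cubic form

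$$T(x)=\sum_{k=1}^3\kappa_k(g_k\cdot x)^3+(a\cdot x)^3,$$

at the base point $g_k=e_k$, $\kappa_k=1$, $a=(1,1,1)$. Vary $a$, the $\kappa_k$, and the six off-diagonal entries of the matrix $(g_1,g_2,g_3)$. This gives twelve parameters.

The image of the derivative at the base point contains every $x_k^3$ and every $x_k^2x_j$. It also contains $(x_1+x_2+x_3)^2x_1$, and therefore $x_1x_2x_3$. So the derivative maps onto the ten-dimensional space of cubic forms. By the implicit function theorem, the nearby parameters that give the same $T$ form a two-dimensional surface.

Suppose a point of this surface has $g_k=e_k$ for all $k$. Comparing coefficients gives $a_j^2a_k=1$ for all $j\ne k$. Hence $a=(1,1,1)$, and then $\kappa_k=1$. Every other point of the surface thus has a non-diagonal matrix $(g_1,g_2,g_3)$.

Take such a point close to the base point. Rescale the $g_k$ by positive factors near 1 so that the resulting matrix $G'$ has an inverse with unit diagonal, and adjust the $\kappa_k$ to preserve $T$. Put $B'=I-G'^{-1}$ and $M'=G'^{-1}a$. Then $B'$ is nonzero and small, while $M'$ and the new $\kappa_k$ are positive. These cumulants are realized by rescaling the original noise terms. □

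### C3 Sample Size

**Proof of Theorem 4(c).** Take no confounders and no measurement noise. Let each $E_k$ be the sum of a standard Gaussian and an independent centered Poisson variable of variance 1. Then $\kappa_k=1$ and $\mathbb E\,E_k^2=2$.

Put $\beta=\sqrt{\log(p-1)/(4n)}$, so that $\beta\le\rho$. For $j=2,\dots,p$, let model $j$ have the single edge $X_j\to X_1$ with coefficient $\beta$. These models satisfy 1–7 once $D$ is large enough in terms of $m$.

Shifting $E_1$ by $s$ produces a Kullback–Leibler divergence of at most $s^2/2$. Indeed, this is the divergence for the Gaussian part, and adding an independent variable cannot increase it. Conditioning on $X_j$ shows that the divergence of $n$ samples of model $j$ from $n$ samples of the empty network is at most $n\beta^2$.

By Fano's inequality, any rule for guessing $j$ errs in at least one of these models with probability at least

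$$1-\frac{n\beta^2+\log2}{\log(p-1)}\ge\frac12.$$

An estimate with maximum error below $\beta/2$ determines $j$. In that model, therefore, the error is at least $\beta/2$ with probability at least $1/2$. □
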